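# On the Verification of Edge Contraction in Logically Decorated Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a graph program with a single rule: as long as there is an edge labelled $E$, delete it and merge its endpoints. We ask whether Hoare triples for this program can be decided on finite graphs when no invariant is supplied. Assertions are written in the description logic $\mathcal{ALCU}$, possibly extended with counting, inverse roles and nominals. Numbers are in binary, and nominals are available in both assertions or in neither. We show that the problem is undecidable exactly when the precondition may use both counting and inverse roles and the postcondition may use counting. Each other case is shown complete for ExpTime, coNExpTime, 2ExpTime or coN2ExpTime. In particular, the problem is undecidable for $\mathcal{ALCQUIO}$, which can express the weakest precondition of a merge, and 2ExpTime-complete for $\mathcal{ALCQUO}$, which cannot.

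## 1 Introduction

Nodes of a graph are merged when duplicate records are resolved, when servers are consolidated, or when states are identified. The number of merges then depends on the input. Typically, some edges mark the pairs of nodes to be identified, and all these edges are contracted.

Brenas, Echahed and Strecker [5] gave a Hoare calculus for graph rewriting with a merge action. Their calculus needs an invariant for every loop, and an assertion logic that is closed under the substitutions induced by the actions. They find that $\mathcal{ALCQUIO}$ is closed in this sense. Its fragment $\mathcal{ALCQUO}$, which lacks inverse roles, is not closed under merging, and they set it aside for this reason.

In this paper, we ask for which logics the contraction loop can be verified exactly, without an invariant. We answer this question on finite graphs for the extensions of $\mathcal{ALCU}$ by counting, inverse roles and nominals, with tight complexity bounds (Theorem 1). Counting and inverse roles may be chosen separately for the two assertions. For the two logics above, the outcome is the opposite of what closure under substitutions suggests. Correctness is undecidable for $\mathcal{ALCQUIO}$, even without nominals and with either assertion fixed. It is decidable for $\mathcal{ALCQUO}$. The main positive tool is an exponential-size description, with auxiliary symbols, of the strongest postcondition of any precondition that lacks counting or lacks inverse roles (Theorem 3).

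The closest earlier work treats other transformations. Ahmetaj et al. [1] verify finite sequences of insertions and deletions against description logic constraints. Boneva et al. [3] show that type checking is ExpTime-complete for a class of transformations defined by path queries. Their node constructors are injective, whereas a contraction identifies arbitrarily many nodes. Lutz and Schulze [12] relate a fine and a coarse interpretation, but each coarse element stands for a tuple of bounded length. Bodirsky et al. [2] study the closure of the models of one sentence under homomorphisms, which may add nodes and edges. Our problem involves two formulas and the exact image. We know of no earlier treatment of it.

Several techniques are borrowed. Counter values are represented by sizes of time slices as in first-order temporal logic [8]. Spreading a tape over indistinguishable positions recalls Reif's games [16], and our grids adapt arguments of Tobies [19] and Kazakov [9]. Section 6 uses ranks and edge exchanges in the manner of Kotek et al. [10], together with colourings as in [15]. The NExpTime bound there is to be expected from results on two-variable logic with forests [7, 11]. We give a direct reduction because, without nominals, it stays in the guarded fragment and yields ExpTime.

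Section 2 recalls the logics. Section 3 defines the program and states the classification. Undecidability is proved in Section 4. The decidable cases are treated in Section 5 for postconditions with counting, and in Section 6 for postconditions without it. Section 7 concludes.

## 2 Preliminaries

An alphabet is a finite set of atomic concepts, atomic roles and nominals. The logics below do not see parallel edges with the same label, so we identify such edges.

**Definition 1 (Graph).** A *graph* $G$ consists of a finite non-empty set of nodes, a set of nodes for each atomic concept, a binary relation for each atomic role, and one node for each nominal. A node is *named* if it carries a nominal. If $S$ is an atomic role $R$ or its inverse $R^-$, then $y$ is an *$S$-neighbour* of $x$ when $(x,y)\in S$.

**Definition 2 (Concept).** The concepts of $\mathcal{ALCQUIO}$ are
$$C ::= \top \mid A \mid o \mid \neg C \mid C\vee C \mid \exists U.C \mid (\geq n\ S\ C),$$
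where $S$ is $R$ or $R^-$, and $n\geq1$ is written in binary. A node satisfies $(\geq n\ S\ C)$ if at least $n$ of its $S$-neighbours satisfy $C$. It satisfies $\exists U.C$ if some node of the graph satisfies $C$. We write $G\models C$, and call $G$ a *model* of $C$, if all nodes satisfy $C$.

Dropping $\mathcal Q$ (counting) restricts $n$ to $1$. Dropping $\mathcal I$ forbids inverse roles, and dropping $\mathcal O$ forbids nominals. There is no counting along $U$. We use the usual abbreviations, such as $\exists S.C$, $\forall S.C$, $(\leq n\ S\ C)$ and $(=n\ S\ C)$.

Fix a concept $C$. The *type* $\tau(x)$ of a node is the set of subconcepts of $C$ that it satisfies. We write $T$ for the set of all sets of subconcepts, and $N\geq 1$ for the largest number in $C$. The next lemma is used tacitly whenever we say that a construction preserves types.

**Lemma 1.** *Let $\tau'$ map the nodes of $G'$ onto the types realised in $G$. Suppose that, for every node $x$ of $G'$:*

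- *the atomic concepts and nominals of $C$ that label $x$ are those in $\tau'(x)$;*
- *a subconcept $(\geq n\ S\ D)$ belongs to $\tau'(x)$ iff $x$ has at least $n$ $S$-neighbours $y$ with $D\in\tau'(y)$.*

*Then $\tau'(x)$ is the type of $x$ in $G'$.*

*Proof.* By induction on subconcepts. The case $\exists U.D$ uses that $\tau'$ is onto. ∎

The second condition depends only on the numbers of $S$-neighbours of each type, truncated at $N$, for the roles $S$ that occur in $C$. So incoming edges are irrelevant if $C$ has no inverse roles.

We rely on four known bounds.

- **(F1)** Finite satisfiability for two-variable logic with counting, $\mathcal C^2$, is in NExpTime, with binary numbers [14].
- **(F2)** For its guarded fragment $\mathcal{GC}^2$, it is in ExpTime, with binary numbers [15]. This fragment allows unguarded $\forall$ and $\exists$ on formulas with one free variable, so it contains $\mathcal{ALCQUI}$.
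- **(F3)** Satisfiability for $\mathcal{ALCQUO}$ with unions of atomic roles and unary numbers is in ExpTime. After guessing which subconcepts $\exists U.D$ are true, this is a case of knowledge base satisfiability in $\mathcal{ZOQ}$ [6].
- **(F4)** Satisfiability for the $\mu$-calculus with inverse roles, nominals and the universal role is in ExpTime [17].

The last two bounds allow infinite models, but (F3) also holds for finite ones. Indeed, in a model of $C$, keep $|C|N$ nodes of each type, or all of them if there are fewer. Give each kept node only the edges to its at most $|C|N$ witnesses, and move these witnesses injectively to kept nodes of the same types.

## 3 Contraction and Its Specifications

The action $mrg(i,j)$ of [5] replaces $i$ and $j$ by one node, which receives the labels and the edges of both. We read $mrg(i,i)$ as doing nothing. The strategy $\rho^*$ applies a rule $\rho$ as long as possible. Fix an atomic role $E$.

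**Definition 3 (Contraction).** The rule $\rho$ has as left-hand side an $E$-edge from $i$ to $j$. Its right-hand side deletes this edge and performs $mrg(i,j)$.

A *component* of $G$ is a connected component for the $E$-edges, ignoring their direction. The *contraction* $G/E$ has the components as nodes, each with the union of the labels of its members. It has no $E$-edges. For $R\neq E$, it has an $R$-edge from $F$ to $F'$ iff $G$ has an $R$-edge from a node of $F$ to a node of $F'$.

Each application of $\rho$ decreases the number of $E$-edges and leaves the contraction unchanged. Hence $\rho^*$ terminates, and its result is $G/E$ up to the names of nodes.

**Definition 4 (Correctness).** The specification $\{\mathit{Pre}\}\,\rho^*\,\{\mathit{Post}\}$ is *correct* if $G\models \mathit{Pre}$ implies $G/E\models \mathit{Post}$ for every graph $G$. With $\mathit{Bad}=\exists U.\neg \mathit{Post}$, a *counterexample* is a graph $G$ such that $G\models \mathit{Pre}$ and $G/E\models \mathit{Bad}$.

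Any concept can play the part of $\mathit{Bad}$, by taking $\mathit{Post}=\exists U.\neg \mathit{Bad}$. We therefore work with $\mathit{Pre}$ and $\mathit{Bad}$. Since $G/E$ has no $E$-edges, we assume that $E$ does not occur in $\mathit{Bad}$. It may occur in $\mathit{Pre}$. If it does not, the $E$-edges are arbitrary, and correctness means that $\mathit{Post}$ holds after any sequence of merges.

*Example 1.* Suppose that $E$ links duplicate records. Let $\mathit{Post}$ be $\mathit{Account}\Rightarrow(\leq1\ \mathit{owner}\ \top)$. The specification with $\mathit{Pre}=\mathit{Post}$ is not correct, because two accounts with different owners may be linked. It becomes correct if $\mathit{Pre}$ also contains $(\mathit{Account}\Rightarrow\forall E.\bot)\wedge\forall E.\neg \mathit{Account}$.

**Theorem 1 (Classification).** *Let $\mathcal L_1$ and $\mathcal L_2$ extend $\mathcal{ALCU}$ by some of $\mathcal Q,\mathcal I,\mathcal O$, with $\mathcal O$ in both or in neither. On finite graphs and with binary numbers, correctness for $\mathit{Pre}\in\mathcal L_1$ and $\mathit{Post}\in\mathcal L_2$ is complete for the following classes.*

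| Row | $\mathcal Q$ in $\mathcal L_2$ | Further condition | Without $\mathcal O$ | With $\mathcal O$ |
|---|---|---|---|---|
| 1 | no | $\mathcal L_1$ lacks $\mathcal Q$ | ExpTime | ExpTime |
| 2 | no | $\mathcal L_1$ has $\mathcal Q$ | ExpTime | coNExpTime |
| 3 | yes | neither logic has $\mathcal I$ | 2ExpTime | 2ExpTime |
| 4 | yes | some logic has $\mathcal I$, and $\mathcal L_1$ lacks $\mathcal Q$ or $\mathcal I$ | 2ExpTime | coN2ExpTime |
| 5 | yes | $\mathcal L_1$ has $\mathcal Q$ and $\mathcal I$ | $\Pi^0_1$ | $\Pi^0_1$ |

Row 5 is Theorem 2. Rows 3 and 4 follow from Corollary 2 and Propositions 1 and 2. Rows 1 and 2 follow from Theorem 4 and Proposition 3.

## 4 Undecidability

A precondition with counting and inverse roles can make a role a bijection. A postcondition with counting can force this bijection to map components onto components. Together they transmit the size of one component to the next.

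**Theorem 2.** *Correctness is $\Pi^0_1$-complete for $\mathit{Pre}\in\mathcal{ALCQUI}$ and $\mathit{Post}\in\mathcal{ALCQU}$, and for all larger logics of Definition 2. Hardness holds for one fixed precondition, and also for one fixed postcondition. In both cases $E$ does not occur in the assertions.*

*Proof.* Counterexamples can be enumerated, so correctness is in $\Pi^0_1$.

Consider two-counter machines with transitions $(q,\mathit{op},q')$. The operations are $\mathit{inc}_c$, $\mathit{dec}_c$ and $\mathit{zero}_c$ for $c=1,2$, and an operation $\mathit{reset}$ that tests both counters for zero. There is exactly one reset transition, $(q_f,\mathit{reset},q_0)$. The existence of a run from $(q_0,0,0)$ to $(q_f,0,0)$ is $\Sigma^0_1$-complete [13].

We use one role $R$, atomic concepts $A_1,A_2$, and an atomic concept for each operation and each state. Let $\mathit{Ctl}$ be the disjunction of the seven operations, and call its instances *control nodes*. The fixed concept $\mathit{Pre}_0$ states the following, for $c=1,2$.

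1. Every node carries exactly one label among $A_1$, $A_2$ and the operations. Some node carries $\mathit{reset}$.
2. $\mathit{Ctl}\Rightarrow(=1\ R\ \mathit{Ctl})\wedge(=1\ R^-\ \mathit{Ctl})$.
3. $A_c\Rightarrow(=1\ R\ \top)\wedge(=1\ R^-\ \top)\wedge\forall R.\neg A_{3-c}$.
4. A control node has exactly one $R$-successor in $A_c$ if it satisfies $\mathit{inc}_c$, and none otherwise.
5. A control node has exactly one $R$-predecessor in $A_c$ if it satisfies $\exists R^-.\mathit{dec}_c$, and none otherwise.

The fixed concept $\mathit{Bad}_0$ states that every node carries exactly one operation, satisfies $(\leq 1\ R\ \top)$, and satisfies $(\mathit{zero}_c\vee \mathit{reset})\Rightarrow\neg A_c$ for $c=1,2$.

The machine is described by a concept $\mathit{Prog}$. It states that every node carries at most one state, and that
$$\mathit{Ctl}\Rightarrow\bigvee_{(q,\mathit{op},q')}\big(q\wedge \mathit{op}\wedge\forall R.(\mathit{Ctl}\Rightarrow q')\big).$$
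Add $\mathit{Prog}$ as a conjunct to either $\mathit{Pre}_0$ or $\mathit{Bad}_0$. We show that, for either choice, a counterexample exists iff the run exists.

Let $G$ be a counterexample. Every component contains a control node. By item 2, every node of $G/E$ therefore has an $R$-successor and an $R$-predecessor. The successor is unique and the graph is finite, so $R$ is a permutation in $G/E$. Let $F_0,F_1,\dots,F_\ell=F_0$ be its cycle through a component $F_0$ that carries $\mathit{reset}$. In $G$, the $R$-edges with source in $F_t$ are exactly those with target in $F_{t+1}$.

By item 2, all $F_t$ have the same number $m\geq 1$ of control nodes. Those of $F_t$ carry the same operation $\mathit{op}_t$. Let $a^c_t$ be the number of $A_c$-nodes in $F_t$. Count the $R$-edges from $A_c$-nodes of $F_t$ to $A_c$-nodes of $F_{t+1}$, first by their sources and then by their targets. Items 3–5 give
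$$a^c_t-m\,[\mathit{op}_t=\mathit{dec}_c]\;=\;a^c_{t+1}-m\,[\mathit{op}_t=\mathit{inc}_c],$$
where brackets denote $1$ or $0$. By $\mathit{Bad}_0$, we have $a^c_t=0$ whenever $\mathit{op}_t$ is $\mathit{zero}_c$ or $\mathit{reset}$, and in particular for $t=0$ and $t=\ell$. So the numbers $a^c_t/m$ are the counter values of a legal execution of $\mathit{op}_0,\dots,\mathit{op}_\ell$.

These operations label consecutive transitions of the machine. If $\mathit{Prog}$ holds in $G/E$, read the states along the cycle. If it holds in $G$, read them along a path of control nodes starting in $F_0$. The first and the last transition are the reset transition, so those in between form the required run.

Conversely, take such a run and close it into a cycle by the reset transition. For each step, create one control node, labelled by the source state and the operation. Create as many $A_c$-nodes as the value of counter $c$ before the step, and join them to the control node by $E$-edges. Link consecutive control nodes by $R$, and match the $A_c$-nodes of consecutive steps by $R$-edges. At an increment, the unmatched node receives an edge from the previous control node. At a decrement, it sends an edge to the next control node. This graph satisfies $\mathit{Pre}_0\wedge \mathit{Prog}$, and its contraction satisfies $\mathit{Bad}_0\wedge \mathit{Prog}$. ∎

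**Corollary 1.** *It is undecidable whether contraction preserves a given $\mathcal{ALCQUI}$ concept $C$, that is, whether $\{C\}\,\rho^*\,\{C\}$ is correct. No sound proof system with recursively enumerable theorems proves all correct specifications of this form.*

*Proof.* For a specification from Theorem 2, take
$$C=(\exists U.\exists E.\top\wedge \mathit{Pre})\vee(\forall U.\forall E.\bot\wedge \mathit{Post}).$$
Graphs without $E$-edges are left unchanged by $\rho^*$. So the counterexamples for $C$ are the original counterexamples that have an $E$-edge. An $E$-loop can be added to any original counterexample. Hence the problem is $\Pi^0_1$-hard, which gives both claims. ∎

In particular, no sound calculus can become complete for this loop by guessing an invariant and then checking a formula of a decidable logic.

## 5 Postconditions with Counting

### 5.1 Strongest postconditions

In this subsection, $\mathit{Pre}$ has no counting or has no inverse roles. By adding tautologies, we assume that every atomic concept and nominal of the alphabet occurs in $\mathit{Pre}$. Types refer to $\mathit{Pre}$. If the alphabet has $k$ nominals and $r$ atomic roles, put
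$$M=(k+1)|T|N+1,\qquad J=|T|M+r|T|^2,\qquad K=4J|T|.$$
These numbers are at most exponential in the size of the input.

One cannot bound the size of components without changing the contraction. If $R$ is functional in $G$, a component with many $R$-successors must have many nodes. The next notion accounts for the edges that only a large component can supply.

**Definition 5 (Optional edge).** Suppose that $\mathit{Pre}$ has no inverse roles. Let $F,F'$ be components of $G$, and let $R\neq E$. An $R$-edge from $F$ to $F'$ is *optional for $G$* if there are $x\in F$ and $y\in F'$ such that $F$ has at least $M$ nodes of type $\tau(x)$, and $x$ has an $R$-successor of type $\tau(y)$. If $\mathit{Pre}$ has inverse roles, no edge is optional.

**Lemma 2.** *For every model $G$ of $\mathit{Pre}$ there is a model $G'$, with components of at most $K$ nodes, such that $G/E$ is obtained from $G'/E$ by adding some edges that are optional for $G'$.*

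*Proof.* If $\mathit{Pre}$ has no counting, identify the nodes that have the same type and lie in the same component. This preserves types and the contraction, and leaves at most $|T|$ nodes in each component.

Now suppose that $\mathit{Pre}$ has no inverse roles. In each component $F$, mark $M$ nodes of each type, or all of them if there are fewer. For all types $t,u$ and each role $R\neq E$, also mark a node of type $t$ with an $R$-successor of type $u$, if $F$ has one. At most $J$ nodes of $F$ are marked, and they include its named nodes.

*Connecting the marked nodes.* Consider the pairs $(E',\hat F)$ with the following two properties.

- $E'$ is a relation on $F$ that gives every node as many successors of each type as $E$ does.
- $\hat F\subseteq F$ contains the marked nodes and induces a connected subgraph for $E'$.

The original component gives such a pair. Choose one with $\hat F$ smallest, and take a spanning tree of $\hat F$. Its leaves are marked, by minimality. So the tree is a union of fewer than $2J$ paths whose inner nodes are unmarked and have degree two.

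Suppose that one of these paths has more than $2|T|$ edges. Then two of its edges point the same way and have targets of the same type. Number the path so that they are $(x_a,x_{a+1})$ and $(x_b,x_{b+1})$, with $a<b$. Replace the first edge by $(x_a,x_{b+1})$, unless that edge is already present. Then $x_{a+1},\dots,x_b$ can be removed from $\hat F$, a contradiction. Hence $|\hat F|\leq K$.

*Removing the other nodes.* In every component, replace $E$ by $E'$ and keep only $\hat F$. Suppose that a kept node $x$ loses a successor of type $u$ in a component $F'$, for some role, possibly $E$. Then $F'$ has at least $M$ marked nodes of type $u$. Replace the lost successors one by one by such marked nodes that are not yet successors of $x$ for this role, as long as any remain. Call the result $G'$.

For each role, the number of successors of $x$ of type $u$ in $F'$ is either unchanged, or at least $M$ both before and after. Since $M\geq N$, types are preserved. The components of $G'$ are the sets $\hat F$. They carry the same labels as before, and every edge of $G'/E$ is an edge of $G/E$.

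Finally, let an $R$-edge of $G/E$ come from an edge $(x,y)$ with $x\in F$ and $y\in F'$. If $x$ is kept, the edge belongs to $G'/E$. Otherwise $\hat F$ has at least $M$ nodes of type $\tau(x)$, one of which has an $R$-successor of type $\tau(y)$. Also, $\hat F'$ has a node of type $\tau(y)$. So the edge is optional for $G'$. ∎

**Lemma 3.** *Let $G\models \mathit{Pre}$. Any graph obtained from $G/E$ by adding edges that are optional for $G$ is the contraction of a model of $\mathit{Pre}$.*

*Proof.* We may assume that $\mathit{Pre}$ has no inverse roles. Consider one optional $R$-edge, witnessed by $x\in F$ and $y\in F'$, and let $t=\tau(x)$. A *copy* of an unnamed node is a new node with the same labels and the same outgoing edges. Adding a copy preserves types.

We first add a node of type $t$ to $F$. Since $M\geq2$, the nodes of type $t$ are unnamed. If one of them lies in $F$ and has an $E$-successor, its copy is connected to $F$, and we are done.

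Otherwise, $F$ has at least $M$ nodes $s$ of type $t$ without $E$-successors. For each of them, let $\Delta(s)$ be the least set that contains $s$ and contains every unnamed node whose only $E$-successor is in $\Delta(s)$. These sets are pairwise disjoint and closed under $E$-successors. As $F$ is connected, some $E$-edge $(p_s,q_s)$ enters $\Delta(s)$ from outside. Its source $p_s$ is named or has at least two $E$-successors.

For any $s$, we can copy the $E$-path from $q_s$ to $s$, directing the $E$-edge of each copy to the next copy. It remains to choose $s$ so that the first copy $q'_s$ can be attached to $F$.

- If some $p_s$ is unnamed, add a copy of $p_s$ and redirect its $E$-edge from $q_s$ to $q_s'$. Another $E$-edge connects this copy to $F$.
- Suppose that all $p_s$ are named. The nodes $q_s$ are distinct, and $M>k|T|N$. So some $p_s$ has at least $N$ $E$-successors of type $\tau(q_s)$. Add an $E$-edge from $p_s$ to $q_s'$.

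In all cases, types and the contraction are preserved, and $F$ gains a node $x^*$ of type $t$. The $R$-successors of $x^*$ are those of an old node of $F$, so we may replace them by those of $x$ without changing the contraction. If $y$ is not among them, replace one of type $\tau(y)$ by $y$. This preserves types and adds exactly the required edge to the contraction.

Old nodes keep their types and edges. So the other optional edges remain optional and can be added in turn. ∎

**Theorem 3 (Strongest postcondition).** *Suppose that $\mathit{Pre}$ has no counting or no inverse roles. In exponential time one can compute a concept $\mathit{Pre}^\sharp$ over a larger alphabet, and a set $R^\sharp$ of new atomic roles for each $R\neq E$, such that the following are equivalent for every graph $H$ without $E$-edges.*

1. *$H$ is isomorphic to the contraction of a model of $\mathit{Pre}$.*
2. *The new symbols can be interpreted on $H$ so that $\mathit{Pre}^\sharp$ holds and each $R\ne E$ is the union of the roles in $R^\sharp$.*

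*The concept $\mathit{Pre}^\sharp$ has no new nominals, and it has inverse roles only if $\mathit{Pre}$ does. The time bound also holds if its numbers are written in unary.*

*Proof.* We let a node $v$ of $H$ describe a component whose nodes are pairs $(v,a)$ with $1\leq a\leq K$. The new symbols have the following meanings.

- $V_a$ holds at $v$ if $(v,a)$ exists.
- $E_{ab}$ holds at $v$ if there is an $E$-edge from $(v,a)$ to $(v,b)$.
- $D_a$ holds at $v$ if $(v,a)$ satisfies the subconcept $D$.
- The role $R_{ab}$ links $v$ to $w$ if there is an $R$-edge from $(v,a)$ to $(w,b)$.

The concept $\mathit{Pre}^\sharp$ is the conjunction of three groups of conditions.

*Shape.* We require
$$V_1,\quad E_{ab}\Rightarrow V_a\wedge V_b,\quad D_a\Rightarrow V_a,\quad \exists R_{ab}.\top\Rightarrow V_a,\quad\forall R_{ab}.V_b,$$
$$V_a\Rightarrow\bigvee_{b<a}(E_{ab}\vee E_{ba})\quad\text{for }a>1.$$
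We also require $X\Leftrightarrow\bigvee_aX_a$ for each original atomic concept or nominal $X$, and $\neg(o_a\wedge o_b)$ for each nominal $o$ and $a\neq b$.

These conditions describe a graph $G'$ whose components correspond to the nodes of $H$ and carry the same labels. Every graph with components of size at most $K$ has such a description: enumerate each component so that all initial segments are connected.

*Truth.* We require that $V_a$ implies $\mathit{Pre}_a$, $\top_a$ and
$$(\neg D)_a\Leftrightarrow\neg D_a,\qquad (D\vee D')_a\Leftrightarrow D_a\vee D'_a,\qquad(\exists U.D)_a\Leftrightarrow\exists U.\bigvee_bD_b,$$
$$(\geq n\ S\ D)_a\Leftrightarrow[\kappa_1+\dots+\kappa_K\geq n].$$
Here $\kappa_b$ counts the relevant neighbours with second coordinate $b$.

- For $S=R\neq E$, it is the number of $R_{ab}$-successors in $D_b$.
- For $S=R^-\neq E^-$, it is the number of $R_{ba}$-predecessors in $D_b$.
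- For $S=E$ and $S=E^-$, it is the truth value of $E_{ab}\wedge D_b$ and of $E_{ba}\wedge D_b$, respectively.

Each statement $[\kappa_b\geq i]$ is a concept. The sum is expressed by fresh atomic concepts $\Sigma_{b,j}$, for $0\le b\leq K$ and $0\le j\leq n$. We let $\Sigma_{0,j}$ hold iff $j=0$, and require
$$\Sigma_{b,j}\Leftrightarrow\bigvee_{0\le i\leq j}\big(\Sigma_{b-1,j-i}\wedge[\kappa_b\geq i]\big).$$
By induction on $D$, this group says exactly that each $D_a$ has its intended meaning and that $G'\models \mathit{Pre}$.

*Optional edges.* This group is omitted if $\mathit{Pre}$ has inverse roles. For $t\in T$, let $t_a$ be the conjunction saying that $(v,a)$ exists and has type $t$. For each $R\neq E$ and $u\in T$, take a new role $R_u$. Require $\forall R_u.\bigvee_bu_b$ and
$$\exists R_u.\top\Rightarrow\bigvee_{t\in T}\Big([\text{at least $M$ of }t_1,\dots,t_K\text{ hold}]\wedge\bigvee_{a,b}(t_a\wedge\exists R_{ab}.u_b)\Big).$$
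The bracket is again expressed by partial sums. The union of the roles $R_u$ can then be any set of $R$-edges that are optional for $G'$, and nothing else.

Let $R^\sharp$ consist of all $R_{ab}$ and all $R_u$. Statement 2 now says that $H$ is $G'/E$ with some optional edges added, for a model $G'$ of $\mathit{Pre}$ with components of size at most $K$. By Lemmas 2 and 3, this is equivalent to statement 1. The construction takes time polynomial in $K$ and the input size. ∎

**Corollary 2.** *Suppose that $\mathit{Pre}$ has no counting or no inverse roles. Then correctness is:*

1. *in coN2ExpTime, even for postconditions in $\mathcal C^2$;*
2. *in 2ExpTime if there are no nominals, even for postconditions in $\mathcal{GC}^2$;*
3. *in 2ExpTime if both assertions are in $\mathcal{ALCQUO}$.*

*Proof.* Take the conjunction of $\mathit{Pre}^\sharp$, the negated postcondition, the emptiness of $E$, and the equations $R=\bigcup R^\sharp$. By Theorem 3, it has a finite model iff there is a counterexample. It is a $\mathcal C^2$ sentence of exponential size, and it is guarded if it has no nominals and the postcondition is guarded. So (F1) and (F2) give the first two claims. For the third, substitute $\bigcup R^\sharp$ for $R$ in $\mathit{Bad}$, write numbers in unary, and apply (F3). ∎

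### 5.2 Lower bounds

The extra exponential is unavoidable, because a component can store exponentially many bits. Two devices are common to the next two proofs.

*Shared concepts.* An atomic concept $B$ is *shared* if, for a companion $\bar B$, the precondition contains $B\Leftrightarrow\neg\bar B$ and $\mathit{Bad}$ contains $\neg(B\wedge\bar B)$. In a counterexample, $B$ is then constant on each component and has the same value in $G/E$. Numbers and letters are coded in binary by atomic concepts. They can be compared at a node, and copied, incremented or decremented along all edges of a role, by $\mathcal{ALC}$ concepts of polynomial size.

*Cells.* Every node has an $n$-bit *address*, which is not shared. There are pairwise disjoint shared concepts $L_0,\dots,L_n$, and the $L_n$-nodes are called *cells*. For $i<n$, the precondition gives each $L_i$-node $R_0$-successors in $L_{i+1}$ with both values of the $(i+1)$-th address bit. All its $R_0$-successors inherit its first $i$ bits. The concept $\mathit{Bad}$ contains $(\leq1\ R_d\ \top)$ for $d=0,1,2$. In a counterexample, we thus have:

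$(\dagger)$ If a component $F$ carries $L_0$, then the component $R_0^n(F)$ contains a cell with each address.

**Proposition 1.** *Correctness is 2ExpTime-hard for $\mathit{Pre}\in\mathcal{ALCU}$ and $\mathit{Post}\in\mathcal{ALCQU}$.*

*Proof.* We reduce from acceptance by an alternating Turing machine in space $2^n$, with $n$ polynomial in the input length. We assume that all branches halt, and that each non-halting configuration has two successors, given by transition functions $\delta_1$ and $\delta_2$.

A cell carries an unshared tape letter. It also carries a shared state $q$, head position $h$, scanned letter $s$ and flag $\mathit{Acc}$. We add the following to $\mathit{Pre}$.

- Some node carries $L_0$. The $R_0$-successors of $L_{n-1}$-nodes carry $\mathit{Acc}$, the initial state and head position, and the letter of the initial tape at their address.
- A cell with address $h$ has tape letter $s$.
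- A cell in a non-halting state has an $R_d$-successor for $d=1,2$. All its $R_d$-successors are cells with the same address, and with state and head position updated by $\delta_d(q,s)$. Their tape letter is the letter written if the address is $h$, and is unchanged otherwise.
- A cell with $\mathit{Acc}$ is in an accepting state, or in an existential state with $\forall R_d.\mathit{Acc}$ for some $d$, or in a universal state with $\forall R_d.\mathit{Acc}$ for both $d$.

Say that a component *stores* a configuration if it has the state and head position of the configuration and, for each address, a cell with the right tape letter. In a counterexample, some component stores the initial configuration and carries $\mathit{Acc}$, by $(\dagger)$. If $F$ stores a non-halting configuration, its shared letter $s$ is the scanned one. So $R_d(F)$ stores the $d$-th successor. By induction on the height of the computation tree, a reachable configuration stored with $\mathit{Acc}$ is accepting.

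Conversely, suppose that the machine accepts. Create $2^n$ cells for each node of the computation tree, with $\mathit{Acc}$ on the accepting ones, and link cells of equal address by $R_1$ and $R_2$. Add a binary $R_0$-tree whose leaves are the initial cells. Connect each configuration, and each level of the binary tree, by $E$-edges. This is a counterexample. ∎

We next use the standard bounded tiling problems (see [4, Sect. 6.1]). The input is a set of tiles, horizontal and vertical compatibility relations, and a word $w$ of $n$ tiles. One asks for a tiling of a square whose bottom row starts with $w$. This is NExpTime-hard for side $2^n$, and N2ExpTime-hard for side $2^{2^n}$.

**Proposition 2.** *Correctness is coN2ExpTime-hard for $\mathit{Pre}\in\mathcal{ALCUO}$ and $\mathit{Post}\in\mathcal{ALCQUO}$, as soon as inverse roles are added to either logic.*

*Proof.* For $d=1,2$, a cell carries an unshared bit $b_d$, a shared number $h_d\leq2^n$ and a shared flag $Z_d$. For a cell with address $a$, we add the following to $\mathit{Pre}$.

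- If $a<h_d$, then $b_d=1$. If $a=h_d$ or $Z_d$ holds, then $b_d=0$.
- The cell has an $R_d$-successor iff $h_d<2^n$. Its $R_d$-successors are cells with the same address and the same $b_{3-d}$, in which $b_d$ is flipped iff $a\leq h_d$.

We add $\exists U.L_n$ and $L_n\wedge Z_1\wedge Z_2\Rightarrow o$ to $\mathit{Bad}$. On the side that has inverse roles, we add
$$L_{i+1}\Rightarrow\exists R_0^-.L_i,\qquad L_n\wedge\neg Z_d\Rightarrow\exists R_d^-.L_n.\tag{$*$}$$
All atomic concepts in $(*)$ are shared. So $(*)$ holds in the contraction of a counterexample, on whichever side it was placed.

Let $F$ be a component of cells in a counterexample, and let $\max=2^{2^n}-1$. Say that $F$ *stores* $X\leq\max$ in direction $d$ if, for each address $a$, some cell of $F$ with address $a$ has $b_d$ equal to bit $a$ of $X$. By $(*)$ and $(\dagger)$, $F$ stores at least one number in each direction.

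If $F$ stores $X$, then $h_d$ is the position of the lowest zero bit of $X$, or $2^n$ if $X=\max$. For $X<\max$, the component $R_d(F)$ therefore stores $X+1$. In the other direction it stores every number that $F$ does. Suppose that $F$ stored two numbers $X<X'$. After $\max-X'$ steps, some component would store both $\max$ and a smaller number. Its shared $h_d$ would then have two values, which is impossible. So $F$ has well-defined coordinates $(X_1,X_2)$.

If $Z_d$ holds in $F$, then $X_d=0$. If it fails, $(*)$ gives an $R_d$-predecessor of $F$. Its coordinates are those of $F$ with $X_d$ decreased by one. Thus the coordinates $(0,0)$ occur, and only in the component of $o$. Since $R_1$ and $R_2$ are functional in $G/E$, induction on $X_1+X_2$ shows that each pair of coordinates occurs exactly once. The components of cells form a grid of side $2^{2^n}$.

Finally, let $\mathit{Bad}$ say that each $L_n$-node carries exactly one tile, that tiles are compatible along $R_1$ and $R_2$, and that the $R_1$-path from $o$ starts with $w$. A counterexample then yields a tiling.

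Conversely, given a tiling, create for each grid point $2^n$ cells that store its coordinates and its tile, with a private binary $R_0$-tree. Link cells of equal address by $R_1$ and $R_2$, and put $o$ on one cell of the origin. Connect the cells of each point, and each level of each tree, by $E$-edges. This is a counterexample in which $(*)$ holds both before and after contraction. ∎

## 6 Postconditions without Counting

Without counting, $\mathit{Bad}$ can only ask whether a component contains a node of a certain kind. Here $\mathit{Pre}$ is any concept of $\mathcal{ALCQUIO}$.

For each subconcept $D$ of $\mathit{Bad}$, take a new atomic concept $X_D$. It is meant to hold at a node whose component satisfies $D$ in $G/E$. Put $W_D=D$ if $D$ is an atomic concept or a nominal. Put $W_D=\exists S.X_{D'}$ if $D=\exists S.D'$, where $S$ may be $U$. Let $\Phi$ be the conjunction of $\mathit{Pre}$, $X_{\mathit{Bad}}$, $X_\top$ and all concepts
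$$X_{\neg D}\Leftrightarrow\neg X_D,\qquad X_{D\vee D'}\Leftrightarrow X_D\vee X_{D'},\qquad W_D\Rightarrow X_D,$$
$$X_D\Rightarrow\forall E.X_D,\qquad\neg X_D\Rightarrow\forall E.\neg X_D.$$
List the pairs $(X_D,W_D)$ as $(X_1,W_1),\dots,(X_m,W_m)$. Call a model of $\Phi$ *good* if, for each $k$, every component that meets $X_k$ also meets $W_k$.

By induction on $D$, each $X_D$ has its intended meaning in a good model. Conversely, a counterexample becomes a good model under the intended meaning. So a counterexample exists iff $\Phi$ has a good model.

From now on, types refer to $\Phi$. Put $e=|\Phi|N+m+1$. We replace goodness by conditions that do not mention connectivity.

**Definition 6 (Certificate).** A *certificate* is a model of $\Phi$ with the following data.

- A partial *parent* function $p$, which may have cycles. Nodes without a parent are *roots*.
- For each non-root $x$, a role $S_x\in\{E,E^-\}$ with $(x,p(x))\in S_x$. The corresponding $E$-edge is the *link* of $x$.
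- For each node $x$, a set $\lambda(x)\subseteq\{1,\dots,m\}$ and a natural number $\chi(x)\leq 2N|T|+(e+1)^2$.

The *colour* of $x$ is $c(x)=(\tau(x),\lambda(x),\chi(x))$. Its *signature* is $(c(x),S_x,c(p(x)))$, or just $c(x)$ for a root. We require:

- **(C1)** A root in $X_k$ has $k$ in its set $\lambda$. If $k\in\lambda(x)$, then $x$ is in $W_k$ or has a child $y$ with $k\in\lambda(y)$.
- **(C2)** Distinct nodes have distinct links, and $p(x)$ is the only $S_x$-neighbour of $x$ with colour $c(p(x))$.
- **(C3)** Signatures can be ranked by natural numbers so that, for each non-root $x$, some node with the signature of $x$ has a parent of smaller rank than $x$.

The rank of a node means the rank of its signature.

**Lemma 4.** *If $\Phi$ has a certificate, then it has a good model.*

*Proof.* Choose a certificate and a ranking with the fewest cycles of $p$. Subject to this, make the least rank of a node on a cycle as small as possible. Suppose that there is a cycle, and let $x$ have least rank among all nodes on cycles.

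By (C3), some $x'$ with the same signature has a parent $y'$ of smaller rank. So neither $y'$ nor $x'$ is on a cycle. Let $y=p(x)$ and $S=S_x=S_{x'}$. The nodes $y$ and $y'$ are distinct and have the same colour. By (C2), neither $(x,y')$ nor $(x',y)$ belongs to $S$.

Replace $(x,y)$ and $(x',y')$ in $S$ by these two pairs, and exchange the parents of $x$ and $x'$. No other link is affected. Every node keeps its numbers of $E$-neighbours, of $E^-$-neighbours and of children of each colour. Hence types, signatures, (C1) and (C2) are preserved. Condition (C3) holds with the same ranks, since $x$ and $x'$ have exchanged their parts.

The old cycle through $x$ is destroyed, and the other cycles are untouched. A new cycle must contain $x$ or $x'$, and the parent path from $x'$ now leads to $x$. So there is at most one new cycle, and it contains $y'$, whose rank is smaller. This contradicts our choice.

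Thus $p$ is acyclic, and every component contains a root. If the component meets $X_k$, this root is in $X_k$. Descending by (C1), we reach a node of $W_k$ in the same component. ∎

**Lemma 5.** *If $\Phi$ has a good model, then it has a certificate.*

*Proof.* Choose a rooted spanning tree in each component. This defines $p$, the links, and a depth function $\delta$, which we keep fixed. Let $\lambda(x)$ be the set of $k$ such that the subtree of $x$ meets $W_k$. Then (C1) holds. To obtain (C2) with few colours, we first bound most degrees.

For each type, call *hubs* $N$ nodes of this type of least depth, or all of them if there are fewer. For each node $y$, declare the following at most $e$ nodes *essential for $y$*:

- its parent;
- for each $k\in\lambda(y)$, one child with $k$ in its set $\lambda$, if there is one;
- for each subconcept $(\geq n\ S\ D)$ with $S\in\{E,E^-\}$, some $n$ of its $S$-neighbours in $D$, or all of them if there are fewer.

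Repeat the following step as long as possible. Take distinct non-hubs $x,y$ and $S\in\{E,E^-\}$ such that $(x,y)\in S$ and $x$ is not essential for $y$. Remove this pair from $S$. If some hub of type $\tau(y)$ is not an $S$-neighbour of $x$, make one such hub an $S$-neighbour. If the removed edge was the link of $x$, let the new parent of $x$ be a hub of type $\tau(y)$ that is now an $S$-neighbour.

The process stops, because each step decreases the number of edges between non-hubs. The removed edge is never the link of $y$, since $x$ would then be essential for $y$. Essential children keep their parents, so (C1) is preserved. A hub of type $\tau(y)$ has depth at most $\delta(y)$, so $\delta$ still decreases strictly along $p$.

We check that types are preserved. Fix a node $z$ and a subconcept $(\geq n\ S'\ D)$ with $S'\in\{E,E^-\}$.

- Suppose that it belongs to $\tau(z)$. Hubs lose no edges. A non-hub always keeps $n$ witnesses that are hubs or essential for it. Indeed, in the part of $y$ it loses only an inessential non-hub. In the part of $x$, it trades a neighbour for a hub of the same type, or it already has $N$ such hubs as neighbours.
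- Suppose that it does not belong to $\tau(z)$. The count at $z$ can grow only if $z$ is the hub that receives $x$, and $S'$ is the inverse of $S$. Then $\tau(z)=\tau(y)$, so all original $S'$-neighbours of $y$ in $D$ are essential for $y$. Since $x$ is not, $D\notin\tau(x)$.

At the end, each non-hub is $E$-adjacent to at most $e+1$ non-hubs, possibly including itself. Give each hub, and each parent of a hub, a private value of $\chi$. Colour the remaining nodes greedily with $(e+1)^2+1$ further values, so that distinct nodes adjacent to a common non-hub get different values.

Now the neighbours of a non-hub have distinct colours, and the parent of a hub has a unique colour. Links are distinct because $p$ is acyclic. So (C2) holds. For (C3), rank each signature by the least depth of a node that has it. ∎

**Theorem 4.** *If $\mathit{Post}$ has no counting, correctness is in coNExpTime. It is in ExpTime if, in addition, there are no nominals or $\mathit{Pre}$ has no counting.*

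*Proof.* We describe certificates by a sentence of polynomial size. Unary predicates store at each node its type, $\lambda$, $\chi$, $S_x$, whether it is a root, and a number $r(x)$. They also store the colour and the number of its parent. Polynomially many bits suffice, since ranks can be taken below the number of signatures. A functional binary predicate represents $p$.

Guarded formulas express $\Phi$, the correctness of the stored data, (C1) and (C2). Distinctness of links just says that $p(x)=y$ and $p(y)=x$ imply $S_x=S_y$.

For (C3), a further binary predicate sends each non-root $x$ to a node $x'$ with the same signature and with $r(p(x'))<r(x)$. Given a ranking, take $r$ to be the rank. Given $r$, rank each signature by the least value of $r$ on it.

The sentence is in $\mathcal{GC}^2$, apart from the conjuncts $\exists^{=1}x\,o(x)$ for the nominals. By Lemmas 4 and 5, it has a finite model iff there is a counterexample. Now (F1) and (F2) give the general bound and the bound without nominals.

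If $\mathit{Pre}$ has no counting, neither has $\Phi$. Goodness is expressed by the formulas
$$X_k\Rightarrow\mu\xi.(W_k\vee\exists E.\xi\vee\exists E^-.\xi).$$
Identifying nodes of the same type turns a possibly infinite good model into a finite one, because it preserves types and maps paths to paths. So (F4) applies. ∎

**Proposition 3.** *Correctness is ExpTime-hard for assertions in $\mathcal{ALCU}$. With binary numbers, it is coNExpTime-hard for $\mathit{Pre}\in\mathcal{ALCQUO}$ and $\mathit{Post}\in\mathcal{ALCUO}$.*

*Proof.* With $\mathit{Post}=\bot$, correctness is unsatisfiability of $\mathit{Pre}$. This is ExpTime-hard for $\mathcal{ALCU}$ [18], which has the finite model property.

For the second claim, we reduce from tiling a square of side $2^n$. The precondition gives each node two $n$-bit coordinates and exactly one tile. The node $o$ has coordinates $(0,0)$, and nodes at the first $n$ positions of the bottom row carry the tiles of $w$. A node whose $d$-th coordinate is not maximal has an $R_d$-successor. All its $R_d$-successors have that coordinate incremented, the other coordinate unchanged, and a compatible tile. Finally, $\mathit{Pre}$ contains
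$$o\Rightarrow(\leq 4^n-1\ E\ \neg o),\qquad\neg o\Rightarrow\forall E.\bot.$$

Let $\mathit{Bad}=o$, which says that there is only one component. In a counterexample, every node other than $o$ is then an $E$-successor of $o$. So there are at most $4^n$ nodes. All $4^n$ pairs of coordinates occur, hence each occurs once, and we obtain a tiling. Conversely, a tiled grid with $E$-edges from the origin to all other nodes is a counterexample. ∎

This completes the proof of Theorem 1.

## 7 Conclusion

We have determined the decidability and complexity of verifying edge contraction on finite graphs, for the extensions of $\mathcal{ALCU}$ by counting, inverse roles and shared nominals. Closure under the substitution for one merge does not predict the result. Inverse roles make a counting logic closed under that substitution, and they also make the contraction loop undecidable.

Some variants are not settled here. The coNExpTime lower bound uses binary numbers, and we have not determined all of row 2 for unary numbers. We have not classified the cases where only one assertion may use nominals. The constructor $\mathcal{S}elf$ of [5] is covered only in postconditions, through the first two parts of Corollary 2. Finally, the same question can be asked for loops that clone nodes, and for loops in which one merge can enable another, such as folding two edges with the same source and label.
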